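# Oscillating exit costs in the optimal stopping of profit and cost yields: a description of all the limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system of reflected BSDEs of Djehiche, Hamadène and Morlais, in which the expected profit and cost yields of a project are obstacles for each other. In a Brownian filtration it has a unique solution when the two exit costs are Itô processes that differ almost everywhere. We determine what happens when such costs converge, uniformly in mean square, to Itô costs that may coincide, for instance when both tend to zero. Along a subsequence, the solutions converge to those of a system with one more coefficient. This is a sharing rule $h(t,\omega,k)$, in general nonlinear in $k$, which divides the total rate of reflection $k$ between the two yields and depends neither on the cash-flows nor on the terminal values. In general the convergence is weak and holds for cash-flows that do not depend on the unknowns. It is strong, for all Lipschitz generators, when the costs are deterministic or are functions of a diffusion with transition densities. Conversely, on the set where the limit costs agree, every predictable rule whose two shares are nonnegative and nondecreasing in $k$ occurs as a strong limit.

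**AMS Classification subjects**: 60G40; 60H10; 93E20; 35B27.

## 1. Introduction

The decision to abandon a project rests on a comparison of its expected profit yield $Y^1$ with its expected cost yield $Y^2$. In the model of Djehiche, Hamadène and Morlais [7], the project has running profit $\psi_1$ and running cost $\psi_2$. Exit entails a cost $a$ on one side of the balance sheet and a benefit $b$ on the other. We call both $a$ and $b$ *exit costs*. The yields solve

$$
(\mathcal S)\quad\begin{cases}
Y^1_t=\xi^1+\int_t^T\psi_1(s,Y_s,Z_s)\,ds+(K^1_T-K^1_t)-\int_t^TZ^1_s\,dB_s,\\
Y^2_t=\xi^2+\int_t^T\psi_2(s,Y_s,Z_s)\,ds-(K^2_T-K^2_t)-\int_t^TZ^2_s\,dB_s,\\
Y^1\ge Y^2-a,\qquad Y^2\le Y^1+b,\\
\int_0^T(Y^1-Y^2+a)\,dK^1=\int_0^T(Y^1-Y^2+b)\,dK^2=0 .
\end{cases}
$$

For costs of Itô type, [7] constructs a minimal and a maximal solution. It proves uniqueness when $a\neq b$ almost everywhere and the $\psi_i$ do not depend on the unknowns, and it shows that uniqueness fails for $a=b=0$.

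It is therefore natural to ask: *what remains of the exit costs when they tend to zero?* More generally, which problems are limits of uniquely solvable systems $(\mathcal S)$ when the costs converge uniformly?

For a single reflected BSDE, a uniformly small perturbation of the obstacle leaves no trace in the limit. Here it does. Take $a_n(t)=n^{-1}\sin(nt)$ and $b_n=0$. For every Lipschitz generator, the solutions converge to the solution of $(\mathcal S)$ with $a=b=0$ that satisfies

$$
dK^1_t=h(k_t)\,dt,\qquad\text{where } k_t\,dt=dK^1_t+dK^2_t
$$

and

$$
h(k)=\begin{cases}k-\dfrac1{2\pi}\Big(k(\pi+\arccos k)-\sqrt{1-k^2}\Big)^+,&0\le k\le1,\\ k/2,&k\ge1.\end{cases}\tag{1.1}
$$

Thus the profit yield absorbs all of a slow reflection, but only half of a fast one. A nonlinearity has appeared that is present in none of the data.

Our main results describe all such limits when the limit costs are Itô processes. A limit is always governed by a rule $h(t,\omega,k)$ for which $h$ and $k-h$ are nondecreasing in $k$, and one rule serves for all data (Theorem 2.1). Every such rule occurs on $\{a=b\}$ (Theorem 2.2). Compactness is only weak in general, but it is strong for deterministic costs and for Markovian costs with transition densities (Theorem 2.3).

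The model of [7] has been extended to several modes in [8, 9], where the main results are existence theorems. Gayduk and Nadtochiy [11, Section 3.2] met a similar system and selected a solution by dividing the reflection in a prescribed proportion. That is the linear case $h=\theta_tk$ of our rules, and it is the closest precedent we know. Non-uniqueness also occurs in the two membranes problem [2, 12]. The stability estimates of [3] for obliquely reflected BSDEs require a smooth direction of reflection, whereas here the direction jumps with the sign of $a-b$. In ordinary optimal switching, vanishing constant costs lead to a single Bellman equation (see [15]). To our knowledge, limits with respect to the costs have not been studied for $(\mathcal S)$. The form of our answer, a compactness theorem together with a density theorem, is modelled on the theory of relaxed Dirichlet problems [4, 5].

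Section 2 states the results, and Section 3 collects tools on scalar reflected equations. Section 4 proves compactness and gives two counter-examples that mark its limits. Section 5 constructs costs producing a given rule. Section 6 treats Markovian costs.

## 2. Preliminaries and the main results

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ and $(\mathcal F_t)$ its augmented filtration. For processes, "a.e." refers to $dt\otimes d\mathbb P$. We use the following spaces.

- $\mathcal S^2$ consists of the continuous adapted $Y$ with $\mathbb E\sup_t|Y_t|^2<\infty$, and $\mathcal A^2$ of its nondecreasing elements starting at $0$.
- $\mathcal M^2$ consists of the progressive $Z$, of any dimension, with $\mathbb E\int_0^T|Z|^2dt<\infty$.
- $\mathcal H$ consists of the semimartingales $H\in\mathcal S^2$ whose martingale part is square integrable and whose finite variation part has integrable variation. By Tanaka's formula, $\mathcal H$ is stable under minima.

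For $H\in\mathcal H$, the *drift* $\dot H$ is the predictable density of the absolutely continuous component of the finite variation part. If there is no singular component, $H$ is an *Itô process*.

We assume the following.

**(B1)** The generator $\psi=(\psi_1,\psi_2)$ is progressive, uniformly Lipschitz in $(y,z)\in\mathbb R^2\times(\mathbb R^d)^2$, and $\psi(\cdot,0,0)\in\mathcal M^2$.

**(B2)** The costs $a$ and $b$ are Itô processes.

**(B3)** $\xi^1,\xi^2\in L^2(\mathcal F_T)$ and $\xi^1-\xi^2+a_T\wedge b_T\ge0$.

We call $\psi$ *exogenous* if it does not depend on $(y,z)$. We call $(a,b)$ *tie-free* if (B2) holds and $a\ne b$ a.e. Let $\mathcal G$ be the set of functions $g$ on $[0,\infty)$ such that $g(0)=0$ and

$$0\le g(k')-g(k)\le k'-k\qquad(0\le k\le k').$$

**Definition 2.1.** A *sharing rule* for $(a,b)$ is a function $h(t,\omega,k)$, predictable for each $k$, such that $h(t,\omega,\cdot)\in\mathcal G$, $h=k$ on $\{a<b\}$, and $h=0$ on $\{a>b\}$. Rules that agree a.e. are identified. The system $(\mathcal S_h)$ is $(\mathcal S)$ together with the condition

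$$K^1_t=\int_0^th(s,\dot K_s)\,ds,\qquad K:=K^1+K^2 .$$

Solutions are sought with $Y^i\in\mathcal S^2$, $Z^i\in\mathcal M^2$ and $K^i\in\mathcal A^2$.

**Proposition 2.1.** *Under (B1)–(B3), $K$ is absolutely continuous for every solution of $(\mathcal S)$, and $(\mathcal S_h)$ has exactly one solution for every rule $h$. If $(a,b)$ is tie-free, then $(\mathcal S)$ has exactly one solution, and $dK^1=\mathbf 1_{\{a<b\}}dK$.*

**Definition 2.2.** Let tie-free pairs $(a_n,b_n)$ converge in $\mathcal S^2$ to a pair $(a,b)$ satisfying (B2), and let $h$ be a rule for $(a,b)$. Consider any $\psi$ satisfying (B1) and any $\xi_n\to\xi$ in $L^2$, where $\xi_n$ satisfies (B3) for $(a_n,b_n)$. Let $(Y^i_n,Z^i_n,K^i_n)$ solve $(\mathcal S)$ with data $(\psi,\xi_n,a_n,b_n)$, and let $(Y^i,Z^i,K^i)$ solve $(\mathcal S_h)$ with data $(\psi,\xi,a,b)$.

- The sequence *generates $h$ strongly* if, for all such data, $(Y^i_n,Z^i_n,K^i_n)\to(Y^i,Z^i,K^i)$ in $\mathcal S^2\times\mathcal M^2\times\mathcal S^2$.
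- It *generates $h$ weakly* if, for all such data with $\psi$ exogenous and for all $t$, $Y^i_n(t)\to Y^i_t$ and $K^i_n(t)\to K^i_t$ weakly in $L^2$.

In both cases the initial values of the yields converge. Every $\xi$ satisfying (B3) is the limit of an admissible sequence $\xi_n$.

**Theorem 2.1.** *Let tie-free pairs $(a_n,b_n)$ converge in $\mathcal S^2$ to a pair $(a,b)$ of Itô processes.*

*(i) Some subsequence generates a sharing rule $h$ weakly.*

*(ii) A sequence generates at most one rule.*

*(iii) If also $\dot a_n\to\dot a$ and $\dot b_n\to\dot b$ in $L^1(dt\otimes d\mathbb P)$, then any rule generated by a subsequence is linear: $h(t,k)=\theta_tk$.*

**Theorem 2.2.** *Let $a,b$ be Itô processes. Every sharing rule for $(a,b)$ is generated strongly by some sequence of tie-free pairs. The perturbations $a_n-a$ and $b_n-b$ can be chosen Lipschitz in $t$ and tending to $0$, uniformly in $\omega$, in every Hölder norm of exponent less than $1$.*

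Now let $X$ solve an SDE driven by $B$, with deterministic initial point and with coefficients that are Lipschitz in $x$ and of linear growth. Costs are *Markovian* if they are continuous functions of $(t,X_t)$. A rule is *Markovian* if it is a Borel function of $(t,X_t,k)$. We use the following condition.

**(C)** For $0<s<t\le T$, the law of $(X_s,X_t)$ is absolutely continuous with respect to the product of its marginals.

It holds if $X$ has transition densities. It also holds if $X$ is constant, which is the case of deterministic costs.

**Theorem 2.3.** *Let $a,b$ be Markovian Itô costs.*

*(i) Under (C), every sequence of Markovian tie-free pairs converging to $(a,b)$ in $\mathcal S^2$ has a subsequence that generates a Markovian rule strongly.*

*(ii) Every Markovian rule for $(a,b)$ is generated strongly by Markovian tie-free pairs for which $a_n-a$ and $b_n-b$ are smooth functions of $(t,x)$ tending uniformly to $0$.*

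The data $\psi$ and $\xi$ need not be Markovian here.

**Remark 2.1.** Let $a=b=0$, $\xi^1=\xi^2$ and $\psi_1\le\psi_2$. Substitution shows that the solution of $(\mathcal S_h)$ has $Y^1=Y^2$, and that this process solves the unreflected BSDE with generator

$$\psi_1+h(t,\psi_2-\psi_1),$$

evaluated at $y^1=y^2$, $z^1=z^2$. These are therefore exactly the effective generators that vanishing tie-free costs can produce.

**Remark 2.2.** Under (B1)–(B3), any given solution of $(\mathcal S)$ solves $(\mathcal S_h)$ for a linear rule with $\theta=\dot K^1/\dot K$ on $\{\dot K>0\}$. By Theorem 2.2, every solution is thus a limit of solutions of uniquely solvable systems. Nonlinear rules are needed because a single rule must serve for all data.

## 3. The scalar reflected equation

Let $H\in\mathcal S^2$ and $0\le\zeta\in L^2(\mathcal F_T)$. By [10, Theorem 5.2 and Propositions 2.3, 3.6], there is a unique pair $(R,K)=\Gamma(H,\zeta)\in\mathcal S^2\times\mathcal A^2$ such that

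$$R\ge0,\qquad R_T=\zeta,\qquad\int_0^TR\,dK=0,\qquad R-H+K\text{ is a martingale}.$$

The process $R-H$ is the Snell envelope of $-H_t+\zeta\mathbf 1_{\{t=T\}}$, and $\Gamma$ is continuous from $\mathcal S^2\times L^2$ to $\mathcal S^2\times\mathcal S^2$. Note that $\Gamma(K,0)=(0,K)$ for $K\in\mathcal A^2$.

We shall also use the following consequence of Tanaka's formula. If $S\ge0$ is a continuous semimartingale, then $\mathbf 1_{\{S=0\}}dS$ is a nonnegative measure, to which the martingale part does not contribute.

The first lemma is a stochastic form of the classical $L^1$ contraction property of obstacle problems [1]. We set $\operatorname{sgn}0=0$.

**Lemma 3.1.** *Let $(R,K)=\Gamma(H,\zeta)$ and $(R',K')=\Gamma(H',\zeta')$, where $H-H'\in\mathcal H$ has finite variation part $G$. Put $W=R-R'$ and $\Delta=K-K'$. For stopping times $\sigma\le\tau$,*

$$
\begin{aligned}
|W_\sigma|+\mathbb E\Big[\int_\sigma^\tau|d\Delta|\,\Big|\,\mathcal F_\sigma\Big]
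&\le\mathbb E\Big[|W_\tau|-\int_\sigma^\tau\operatorname{sgn}(W)\,dG+\int_\sigma^\tau\mathbf 1_{\{W=0\}}|dG|\,\Big|\,\mathcal F_\sigma\Big]\\
&\le\mathbb E\Big[|W_\tau|+\int_\sigma^\tau|dG|\,\Big|\,\mathcal F_\sigma\Big].
\end{aligned}\tag{3.1}
$$

*If $\zeta=\zeta'$, then*

$$\mathbb E\Big(\int_t^T|d\Delta|\Big)^2\le4\,\mathbb E\Big(\int_t^T|dG|\Big)^2,\tag{3.2}$$

*and $\Delta$ is nondecreasing whenever $G$ is.*

*Proof.* We have $dW=dG-d\Delta+dM$ for a square integrable martingale $M$. Since $dK=0$ on $\{W>0\}$ and $dK'=0$ on $\{W<0\}$,

$$-\operatorname{sgn}(W)\,d\Delta=\mathbf 1_{\{W\ne0\}}|d\Delta|.$$

Tanaka's formula gives $dW^\pm=\pm\mathbf 1_{\{\pm W>0\}}dW+d\lambda^\pm$, with $\lambda^\pm$ nondecreasing. Subtracting these two identities gives $\mathbf 1_{\{W=0\}}(dG-d\Delta)=d\lambda^+-d\lambda^-$. Hence $d\lambda^++d\lambda^-\ge\mathbf 1_{\{W=0\}}(|d\Delta|-|dG|)$. Adding them instead, we obtain

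$$d|W|\ge|d\Delta|+\operatorname{sgn}(W)\,dG-\mathbf 1_{\{W=0\}}|dG|+\operatorname{sgn}(W)\,dM,$$

which proves (3.1).

The Garsia–Neveu inequality [6, Chapter VI] states that $\|A_T\|_2\le2\|\eta\|_2$ if $A$ is continuous, adapted and nondecreasing from $0$, and $\mathbb E[A_T-A_\sigma|\mathcal F_\sigma]\le\mathbb E[\eta|\mathcal F_\sigma]$ for all stopping times $\sigma$. With (3.1), it gives (3.2).

Finally, let $G$ be nondecreasing and $W_T=0$. Then (3.1) gives $|W_0|+\mathbb E\int_0^T|d\Delta|\le\mathbb EG_T=\mathbb E\Delta_T-W_0$. This forces $d\Delta\ge0$. ∎

The next lemma excludes sticky behaviour, and it depends on the filtration being Brownian. Its proof adapts the coupling argument of Tsirelson [17], which Warren [18] applied to sticky Brownian motion. For the role of local times in compensators of Snell envelopes, see [10, Proposition 4.2] and [13].

**Lemma 3.2.** *Two elements of $\mathcal H$ have the same drift a.e. on the set where they coincide.*

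*Proof.* By considering the positive and negative parts of the difference, it suffices to show that $\dot R=0$ a.e. on $\{R=0\}$ when $0\le R\in\mathcal H$. Let $G$ be the finite variation part of $R$, and $V$ the variation process of its singular component. Since $\mathbf 1_{\{R=0\}}dG\ge0$, we have $\dot R\ge0$ a.e. on $\{R=0\}$.

Let $B'=\rho B+\sqrt{1-\rho^2}\,\hat B$, where $0<\rho<1$ and $\hat B$ is an independent copy of $B$. In this proof, a prime means that a functional of $B$ is evaluated at $B'$. Both $B$ and $B'$ are Brownian motions in their joint filtration. Nelson's hypercontractivity theorem [14] gives

$$\mathbb P(F\cap F')\le\mathbb P(F)^{2/(1+\rho)},\qquad F\in\mathcal F_T.$$

For rational $q$, put $\vartheta_q=\sup\{s<q:R_s=0\}$, with $\sup\emptyset=0$. Let $Q$ be the countable set consisting of $0$ and the atoms of the laws of all the $\vartheta_q$. Apply the inequality to the events $\{\vartheta_q\in I\setminus Q\}$, sum over the intervals $I$ of a partition, and let the mesh tend to $0$. As $2/(1+\rho)>1$, we get

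$$\mathbb P(\vartheta_q=\vartheta'_q\notin Q)=0.\tag{3.3}$$

Put $U=R\wedge R'$, $\ell_t=\sup\{s<t:U_s=0\}$ and $\varphi_t=\mathbf 1_{\{R_t=R'_t=0,\ t\notin Q\}}$. If $\varphi_{\ell_t}U_t>0$, then $\vartheta_q=\vartheta'_q=\ell_t\notin Q$ for rational $q\in(\ell_t,t)$. By (3.3), the process $\varphi_{\ell_t}U_t$ therefore vanishes identically.

The balayage formula [16, Theorem VI.4.2] states that $d(\varphi_{\ell_t}U_t)=\varphi_{\ell_t}dU_t$ for bounded predictable $\varphi$. Moreover, $\ell_t=t$ at all but countably many zeros of $U$. Consequently,

$$\mathbf 1_{\{R=R'=0\}}\,dU=0 .$$

Let $G^S$ be the finite variation part of $S=|R-R'|=R+R'-2U$. On $\{R=R'=0\}$ we now have $dG^S=dG+dG'\ge\dot R\,dt$. On the rest of $\{S=0\}$ we have $dG^S\ge0$. On $\{S>0\}$ we have $dG^S\ge-|dG-dG'|$. Thus, for $s<t$ and $F\in\mathcal F_s$,

$$
\mathbb E[\mathbf 1_F(S_t-S_s)]\ge\mathbb E\Big[\mathbf 1_F\int_s^t\Big(\mathbf 1_{\{R=R'=0\}}\dot R\,dr-|\dot R-\dot R'|\,dr-dV-dV'\Big)\Big].
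$$

As $\rho\to1$, $\mathbb E|\eta-\eta'|\to0$ for every integrable functional $\eta$, by approximation with bounded continuous functionals. Hence

$$\mathbb E\Big[\mathbf 1_F\int_s^t\mathbf 1_{\{R=0\}}\dot R\,dr\Big]\le2\,\mathbb E[\mathbf 1_F(V_t-V_s)].$$

So $2V-\int_0^\cdot\mathbf 1_{\{R=0\}}\dot R\,dr$ is a continuous submartingale of finite variation, and is therefore nondecreasing. Since $V$ is singular, $\dot R\le0$ a.e. on $\{R=0\}$. ∎

**Lemma 3.3.** *Let $H$ be the minimum of two Itô processes, and let $(R,K)=\Gamma(H,\zeta)$.*

*(i) We have $\mathbf 1_{\{R=0\}}dR=0$ and $dK=\mathbf 1_{\{R=0\}}\dot H\,dt$.*

*(ii) Let $e_n\to0$ in $\mathcal S^2$ and $0\le\zeta_n\to\zeta$ in $L^2$. Put $(R_n,K_n)=\Gamma(H+e_n,\zeta_n)$ and $(\tilde R_n,\tilde K_n)=\Gamma(K+e_n,0)$. Then*

$$\mathbb E\int_0^T|dK_n-d\tilde K_n|\to0 .$$

Part (ii) is the reason why a rule exists. It says that the fine structure of $K_n$ depends on the data $(H,\zeta)$ only through $K$.

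*Proof.* (i) By Tanaka's formula, the finite variation part of $H$ has the form $\int_0^\cdot u\,dt-\Lambda$, with $\Lambda$ nondecreasing. Hence

$$\mathbf 1_{\{R=0\}}dR+dK+\mathbf 1_{\{R=0\}}d\Lambda=\mathbf 1_{\{R=0\}}u\,dt .$$

The three measures on the left are nonnegative, so each is absolutely continuous. Lemma 3.2 gives $\dot H-\dot K=\dot R=0$ a.e. on $\{R=0\}$, and both claims follow.

(ii) The two inputs differ by $H-K$, whose finite variation part $G$ is that of $R$. By (i), $|dG|$ is carried by $\{R>0\}$. By continuity of $\Gamma$, $W_n=R_n-\tilde R_n\to R$ in $\mathcal S^2$. Apply the first inequality in (3.1) on $[0,T]$, and use dominated convergence along a.s. uniformly convergent subsequences. This gives

$$\limsup_n\mathbb E\int_0^T|dK_n-d\tilde K_n|\le\mathbb E\zeta-R_0-\mathbb EG_T=0.\qquad∎$$

*Proof of Proposition 2.1.* First let $\psi=f=(f_1,f_2)\in\mathcal M^2$ be exogenous, and put

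$$H=a\wedge b+\int_0^\cdot(f_2-f_1)\,ds,\qquad\zeta=\xi^1-\xi^2+a_T\wedge b_T.\tag{3.4}$$

For a solution of $(\mathcal S)$, put $R=Y^1-Y^2+a\wedge b\ge0$. Then $dK^1$ is carried by $\{R=0,\ a\le b\}$ and $dK^2$ by $\{R=0,\ a\ge b\}$. Hence $(R,K^1+K^2)=\Gamma(H,\zeta)$.

Conversely, let $(R,K)=\Gamma(H,\zeta)$, and split $K$ into two elements of $\mathcal A^2$ carried by these sets. Define

$$Y^i_t=\mathbb E\Big[\xi^i+\int_t^Tf_i\,ds+(-1)^{i+1}(K^i_T-K^i_t)\,\Big|\,\mathcal F_t\Big],\tag{3.5}$$

and obtain $Z^i$ by martingale representation. Then $Y^1-Y^2+a\wedge b=R$, so this is a solution of $(\mathcal S)$. With Lemma 3.3(i), this proves the proposition for exogenous $\psi$. Freezing the generator along a solution extends the assertions on $K$ and $K^1$ to general $\psi$.

It remains to solve $(\mathcal S_h)$ for general $\psi$. Take two exogenous generators, and let $\delta$ denote differences. Since $h$ and $k-h$ are $1$-Lipschitz in $k$, we have $|d\,\delta K^i|\le|d\,\delta K|$. By (3.2) and (3.5),

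$$
\mathbb E\Big[\sup_{s\ge t}|\delta Y_s|^2+\int_t^T|\delta Z|^2ds+\sum_i\Big(\int_t^T|d\,\delta K^i|\Big)^2\Big]\le C\,\Theta(t),\qquad\Theta(t)=\mathbb E\Big(\int_t^T|\delta f|\,ds\Big)^2,\tag{3.6}
$$

with an absolute constant $C$.

Let $\|f\|_\lambda^2=\mathbb E\int_0^Te^{\lambda t}|f|^2dt$. By the Cauchy–Schwarz inequality, $\Theta(t)\le\frac2\lambda e^{-\lambda t/2}\,\mathbb E\int_t^Te^{\lambda s/2}|\delta f|^2ds$. Integration by parts then gives

$$
\|\delta Y\|_\lambda^2+\|\delta Z\|_\lambda^2\le C\Big(\Theta(0)+(1+\lambda)\int_0^Te^{\lambda t}\Theta(t)\,dt\Big)\le C\Big(\frac6\lambda+\frac4{\lambda^2}\Big)\|\delta f\|_\lambda^2 .
$$

So $\Phi:f\mapsto\psi(\cdot,Y,Z)$ is a $\frac12$-contraction for some $\lambda$ that depends only on the Lipschitz constant of $\psi$. Its fixed point gives the unique solution of $(\mathcal S_h)$. For a tie-free pair, $(\mathcal S)$ coincides with $(\mathcal S_h)$ for $h=k\mathbf 1_{\{a<b\}}$. ∎

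## 4. Proof of Theorem 2.1

The Itô pair $(a,b)$ is fixed. For any pair $p=(a',b')$ of elements of $\mathcal S^2$, put $e_p=a'\wedge b'-a\wedge b$. For $k\ge0$, let $L_p(\cdot,k)$ be the second component of $\Gamma(e_p+kt,0)$, and define the test processes

$$A_p(t,k)=\int_0^t\mathbf 1_{\{a'<b'\}}L_p(ds,k),\qquad C_p(t,k)=\int_0^t\mathbf 1_{\{a'>b'\}}L_p(ds,k).$$

For $p=(a_n,b_n)$ we use the index $n$. Then $L_n(\cdot,k)\to(kt)_{t\le T}$ in $\mathcal S^2$. Let $D=(T\mathbb Q\cap[0,T])\times\mathbb Q_+$.

**Step 1: The test processes determine the limit.**

**Lemma 4.1.** *Let tie-free pairs $(a_n,b_n)$ converge to $(a,b)$ in $\mathcal S^2$, and let $h$ be a rule for $(a,b)$. Suppose that for all $(t,k)\in D$,*

$$A_n(t,k)\to\int_0^th(s,k)\,ds$$

*weakly in $L^2$ (resp. strongly in $L^1$). Then the sequence generates $h$ weakly (resp. strongly).*

*Proof.* Take exogenous data, with $H$ as in (3.4). The total reflection $K_n$ comes from $\Gamma(H+e_n,\zeta_n)$ with $\zeta_n\to\zeta$, so $K_n\to K$ in $\mathcal S^2$. Also $dK^1_n=\mathbf 1_{\{a_n<b_n\}}dK_n$.

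Given $\eta>0$, choose a simple predictable $\kappa\ge0$ with $\mathbb E\int_0^T|\dot K-\kappa|\,dt\le\eta$. We may assume that $\kappa$ equals a rational constant on each block $(u,v]\times F$ of a finite partition, where $u,v\in T\mathbb Q$ and $F\in\mathcal F_u$. Let $\bar K_n$ come from $\Gamma(e_n+\int_0^\cdot\kappa\,ds,0)$. By Lemma 3.3(ii) and (3.1),

$$\limsup_n\mathbb E\int_0^T|dK_n-d\bar K_n|\le\eta .$$

On a block where $\kappa=k$, the inputs defining $\bar K_n$ and $L_n(\cdot,k)$ have the same increments. The first components of both problems tend to $0$ in $\mathcal S^2$. Thus (3.1), applied on $[u,v]$, gives

$$\mathbb E\Big[\mathbf 1_F\int_u^v|d\bar K_n-L_n(dt,k)|\Big]\to0 .$$

For $t\in T\mathbb Q$, it follows that $K^1_n(t)$ is within $\eta+o(1)$ in $L^1$ of

$$\sum_{\text{blocks}}\mathbf 1_F\big(A_n(t\wedge v,k)-A_n(t\wedge u,k)\big).$$

This sum converges, in the assumed sense, to $\int_0^th(s,\kappa_s)\,ds$, which is within $\eta$ of $K^1_t$ in $L^1$. Since $\eta$ is arbitrary and $K_n^1(t)$ is bounded in $L^2$, we get $K^1_n(t)\to K^1_t$ in the assumed sense. The bound $0\le dK^1_n\le dK_n$ extends this to all $t$. In the weak case, (3.5) finishes the proof.

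In the strong case, the $K_n^1$ are monotone and their limit is continuous, so they converge uniformly in probability. Domination by $K_n(T)$ gives convergence in $\mathcal S^2$. Then (3.5) gives the convergence of $Y_n$ and $Z_n$.

Now let $\psi$ be general. Let $\Phi_n,\Phi$ be the contractions of Section 3, with fixed points $f_n,f$. The exogenous case gives

$$\|f_n-f\|_\lambda\le2\|\Phi_nf-\Phi f\|_\lambda\to0 .$$

We conclude by (3.6), whose constant does not depend on $n$. ∎

**Step 2: Construction of the rule.** Choose a subsequence along which $A_n(t,k)$ converges weakly in $L^2$ for every $(t,k)\in D$. The limit $A(t,k)$ is $\mathcal F_t$-measurable, and $A(t,0)=A(0,k)=0$.

For $k\le k'$, the process $L_n(\cdot,k')-L_n(\cdot,k)$ is nondecreasing by Lemma 3.1. Hence, for $s\le t$,

$$0\le A(t,k')-A(s,k')-A(t,k)+A(s,k)\le(k'-k)(t-s).$$

So $A$ extends continuously to $[0,T]\times[0,\infty)$, with the same inequalities. Define

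$$h(t,k)=\limsup_{j\to\infty}\ j\,\big(A(t,k)-A((t-1/j)^+,k)\big).$$

Then $h$ is predictable, $h(t,\omega,\cdot)\in\mathcal G$, and $A(t,k)=\int_0^th(s,k)\,ds$.

Let $F$ be the event that $a<b$ throughout $[s,t]$. Outside a subset of $F$ whose probability tends to $0$, we also have $a_n<b_n$ throughout $[s,t]$. Thus $A(t,k)-A(s,k)=k(t-s)$ a.s. on $F$. Since $\{t:a_t<b_t\}$ is open, $h=k$ a.e. on $\{a<b\}$. Similarly, $h=0$ a.e. on $\{a>b\}$. After modification on a null set, $h$ is a rule, and Lemma 4.1 proves (i).

**Step 3: Uniqueness of the rule.** Let $u$ be the drift of $a\wedge b$. Take $f=(0,j)$ with $j\in\mathbb N$, and terminal values with $\zeta=0$. For $(R_j,K_j)=\Gamma(a\wedge b+jt,0)$, Lemma 3.3 gives $\dot K_j=\mathbf 1_{\{R_j=0\}}(j+u)$.

By homogeneity and continuity of $\Gamma$, $\mathbb EK_j(T)/j\to T$. The $dt\otimes d\mathbb P$-measure of $F_j=\{R_j=0,\ |u|\le j\}$ therefore tends to $T$.

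Fix $k\ge0$, and replace $f_2=j$ by the bounded process $j+\mathbf 1_{F_j}(k-\dot K_j)$. Then $R_j$ is unchanged, and the rate of reflection becomes $k$ on $F_j$. The limit $K^1$ for these data determines $h(\cdot,k)$ a.e. on $F_j$. Letting $j\to\infty$ proves (ii).

**Step 4: Convergent drifts.** By Lemma 3.2, the drift of $a_n\wedge b_n$ is

$$u_n=\dot a_n\mathbf 1_{\{a_n\le b_n\}}+\dot b_n\mathbf 1_{\{a_n>b_n\}},$$

and $\dot a=\dot b$ a.e. on $\{a=b\}$. The hypothesis of (iii) thus gives $u_n\to u$ in $L^1$. For exogenous data, Lemma 3.3(i) yields

$$(\dot K_n-\dot K)^+\le|u_n-u|+\mathbf 1_{\{R>0,\ R_n=0\}}|f_2-f_1+u|\longrightarrow0\quad\text{in }L^1 .$$

Since $\mathbb EK_n(T)\to\mathbb EK_T$, it follows that $\dot K_n\to\dot K$ in $L^1$.

Along a further subsequence, independent of the data, $\mathbf 1_{\{a_n<b_n\}}$ converges weakly-$*$ in $L^\infty(dt\otimes d\mathbb P)$ to a predictable $\theta\in[0,1]$. It equals $1$ on $\{a<b\}$ and $0$ on $\{a>b\}$. Then $K^1_n(t)\to\int_0^t\theta\dot K\,ds$ weakly. This subsequence generates $\theta_tk$ weakly, and (ii) proves (iii). ∎

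### 4.1 Two counter-examples

**First example: compactness need not be strong.** Let $\varepsilon_n$ be independent symmetric signs, all $\mathcal F_{T/2}$-measurable. Take

$$a_n(t)=\tfrac1n\big[(T/2-t)^++\varepsilon_n(t-T/2)^+\big],\qquad b_n=0,\qquad\psi=(0,1),\qquad\xi_n=(T/n,0).$$

Then $K_n(t)\to t$, so $K^1_n(T)-\frac T2\mathbf 1_{\{\varepsilon_n=-1\}}\to0$ in $L^2$. No subsequence of $K_n^1(T)$ converges in probability.

**Second example: the Itô assumption on the limit cannot be dropped.** Let $d=1$. Put $m_\varepsilon(x)=x^2/(2\varepsilon)$ for $|x|\le\varepsilon$, and $m_\varepsilon(x)=|x|-\varepsilon/2$ otherwise. The tie-free pairs

$$a_\varepsilon=m_\varepsilon(B)+\varepsilon(B^-)^2,\qquad b_\varepsilon=m_\varepsilon(B)+\varepsilon(B^+)^2$$

converge to $a=b=|B|$. Take $\psi=0$ and $\xi_\varepsilon=(-m_\varepsilon(B_T^\pm),0)$. Itô's formula shows that

$$R_\varepsilon=m_\varepsilon(B^\mp),\qquad K_\varepsilon=\frac1{2\varepsilon}\int_0^\cdot\mathbf 1_{\{0<\pm B<\varepsilon\}}\,dt .$$

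For both signs, $K_\varepsilon$ converges to half the local time of $B$ at $0$. But $K^1_\varepsilon=K_\varepsilon$ for the upper sign, and $K^1_\varepsilon=0$ for the lower one. In the limit, $K^1$ is therefore not determined by $K$.

## 5. Proof of Theorem 2.2

**Step 1: Periodic costs.** A *profile* is a pair $(\alpha,\beta)$ of Lipschitz $1$-periodic functions with $\alpha\neq\beta$ a.e. Put $\gamma=\alpha\wedge\beta$ and

$$J_k(t)=\min_{s\ge t}(\gamma(s)+ks),\qquad g_{\alpha,\beta}(k)=\int_0^1\mathbf 1_{\{\alpha<\beta\}}J_k'\,dt .$$

The function $J_k$ is Lipschitz and nondecreasing, and $J_k(t+1)=J_k(t)+k$. It increases only where the nonnegative periodic function $r_k(t)=\gamma(t)+kt-J_k(t)$ vanishes. Therefore

$$
\Gamma\big(\varepsilon\gamma(t/\varepsilon)+kt,\ \varepsilon r_k(T/\varepsilon)\big)=\Big(\varepsilon r_k(t/\varepsilon),\ \int_0^tJ_k'(s/\varepsilon)\,ds\Big).\tag{5.1}
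$$

Suppose for the moment that $a=b=0$, and take the costs $\varepsilon\alpha(t/\varepsilon)$ and $\varepsilon\beta(t/\varepsilon)$. By (3.1) and (5.1), their test processes $A(t,k)$ converge to $t\,g_{\alpha,\beta}(k)$. By Step 2 of Section 4 and Lemma 4.1, $g_{\alpha,\beta}$ is a rule and these costs generate it strongly.

For $\alpha(s)=\sin(2\pi s)/(2\pi)$ and $\beta=0$, we have $J_k(0)=0\wedge J_k(1/2)$, so $g_{\alpha,\beta}(k)=k-J_k(1/2)^+$. Minimizing $\alpha(s)+ks$ on $[1/2,1]$ gives (1.1).

**Lemma 5.1.** *For every $g\in\mathcal G$ and all $\bar k,\eta>0$, some profile satisfies $|g_{\alpha,\beta}-g|\le\eta$ on $[0,\bar k]$.*

*Proof.* We superpose sawtooth functions on $m$ scales. As $k$ increases, the reflection spreads to one new scale after another, and each scale is assigned to one of the two yields.

Fix integers $m,N\ge2$. Put $\delta=\bar k/m$ and, for $1\le r\le m$,

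$$w_r(k)=\min\{\delta,(k-(r-1)\delta)^+\},\qquad\lceil s\rceil_r=N^{-r}\lceil N^rs\rceil .$$

Thus $\sum_rw_r(k)=k$ for $k\le\bar k$. On the grid $N^{-m}\mathbb Z$, define

$$\gamma(s)=\delta\sum_{r=1}^m(\lceil s\rceil_r-s),$$

and interpolate linearly. For a grid point $s$ and $k\le\bar k$,

$$\gamma(s)+ks=\sum_rw_r(k)\lceil s\rceil_r+\sum_r(\delta-w_r(k))(\lceil s\rceil_r-s).$$

The first sum is nondecreasing in $s$, and the second is nonnegative. Choose $l\in\{1,\dots,m\}$ with $(l-1)\delta\le k\le l\delta$. Replacing $s$ by $\lceil s\rceil_l$ leaves the first sum unchanged and makes the second vanish. Hence, at grid points,

$$J_k(s)=\sum_rw_r(k)\lceil s\rceil_r .$$

The increment of $J_k$ over the cell $[s,s+N^{-m}]$ is therefore

$$\sum_{r:\ s\in N^{-r}\mathbb Z}w_r(k)N^{-r}.\tag{5.2}$$

Put $\nu_r=\lfloor g(r\delta)/\delta\rfloor-\lfloor g((r-1)\delta)/\delta\rfloor\in\{0,1\}$. Then $|\sum_r\nu_rw_r-g|\le2\delta$ on $[0,\bar k]$. Define a function $\nu$ on the cell starting at $s$ to be $\nu_r$, where $r\ge1$ is the least index with $s\in N^{-r}\mathbb Z$. Set

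$$\alpha(t)=\gamma(t)+(1-\nu(t))\sin^2(\pi N^mt),\qquad\beta(t)=\gamma(t)+\nu(t)\sin^2(\pi N^mt).$$

This is a profile with $\alpha\wedge\beta=\gamma$. Off the grid, $\alpha<\beta$ exactly where $\nu=1$.

By (5.2), $g_{\alpha,\beta}=\sum_r\pi_rw_r$, where $\pi_r$ is the proportion of points of $N^{-r}\mathbb Z\cap[0,1)$ whose cell has $\nu=1$. At most a proportion $1/N$ of these points belong to a coarser grid, so $|\pi_r-\nu_r|\le1/N$. Thus $|g_{\alpha,\beta}-g|\le2\bar k/m+\bar k/N$ on $[0,\bar k]$. ∎

**Step 2: A sufficient condition.** Return to general $(a,b)$ and $h$. For a pair $p$ of elements of $\mathcal S^2$, define

$$\mathfrak d_p(t,k)=\mathbb E\Big(\int_0^th(s,k)\,ds-A_p(t,k)\Big)^++\mathbb E\Big(\int_0^t(k-h(s,k))\,ds-C_p(t,k)\Big)^+ .$$

It suffices to find tie-free pairs $p_n\to(a,b)$ with $\mathfrak d_{p_n}\to0$ on $D$. Indeed, $A_n+C_n\le L_n\to kt$ then forces $A_n(t,k)\to\int_0^th(s,k)\,ds$ in $L^1$, and Lemma 4.1 applies.

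The map $p\mapsto\mathfrak d_p(t,k)$ is upper semicontinuous. To see this, let $p_j\to p$, and pass to a subsequence along which $p_j$ and $L_{p_j}(\cdot,k)$ converge uniformly a.s. The portmanteau theorem on the open sets $\{a'<b'-\eta\}$, followed by $\eta\downarrow0$, gives

$$\liminf_jA_{p_j}(t,k)\ge A_p(t,k).\tag{5.3}$$

The same holds for $C$, and Fatou's lemma applies because the positive parts are bounded by $kT$.

**Step 3: Patching profiles.** Fix $\bar k,\eta>0$. The restrictions of the elements of $\mathcal G$ to $[0,\bar k]$ form a compact set. By Lemma 5.1, there are finitely many profiles $(\alpha^j,\beta^j)$ and a predictable partition $(F_j)$ of $[0,T]\times\Omega$ such that

$$|h-g_{\alpha^j,\beta^j}|\le\eta\quad\text{on }F_j\times[0,\bar k].$$

Choose Itô processes $\chi_j$ with values in $[0,1]$ and with $\chi_i\chi_j=0$ for $i\ne j$. Let $O_j$ be the set of $(t,\omega)$ such that $\chi_j(\cdot,\omega)=1$ near $t$. We require

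$$(dt\otimes d\mathbb P)\Big(\bigcup_j(F_j\cap O_j)\Big)\ge T-\eta.\tag{5.4}$$

For example, take

$$\chi_j(t)=\phi\Big(\delta^{-1}\int_{(t-\delta)^+}^t\mathbf 1_{F_j}\,ds\Big),$$

where $\phi:[0,1]\to[0,1]$ is smooth, vanishes on $[0,1/2]$ and equals $1$ on $[2/3,1]$. Lebesgue's differentiation theorem gives (5.4) for small $\delta$.

Define

$$\alpha_\varepsilon(t)=\varepsilon\sum_j\chi_j(t)\alpha^j(t/\varepsilon),\qquad\beta_\varepsilon(t)=\varepsilon\sum_j\chi_j(t)\beta^j(t/\varepsilon),\qquad p_\varepsilon=(a+\alpha_\varepsilon,\ b+\beta_\varepsilon).$$

We claim that for $t\le T$ and $k\le\bar k$,

$$\limsup_{\varepsilon\to0}\mathfrak d_{p_\varepsilon}(t,k)\le2\eta(T+\bar k).\tag{5.5}$$

Let $\gamma_\varepsilon=\alpha_\varepsilon\wedge\beta_\varepsilon=\varepsilon\sum_j\chi_j\gamma^j(t/\varepsilon)$, which is an Itô process. Write $\Gamma(\gamma_\varepsilon+kt,0)=(\hat R_\varepsilon,\int_0^\cdot v_\varepsilon\,ds)$, using Lemma 3.3(i).

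For rational $q$, let $\sigma=\inf\{s\ge q:\chi_j(s)\ne1\}\wedge T$. On $[q,\sigma]$, the input $\gamma_\varepsilon+kt$ has the same increments as the input of (5.1) for the $j$th profile. Both first components tend to $0$, so (3.1) gives

$$\mathbb E\int_q^\sigma|v_\varepsilon(s)-(J^j_k)'(s/\varepsilon)|\,ds\to0 .$$

These countably many intervals cover $O_j$, and $(J_k^j)'$ is bounded. Hence

$$\mathbb E\int_0^T\mathbf 1_{O_j}\big((J^j_k)'(s/\varepsilon)-v_\varepsilon(s)\big)^+ds\to0.\tag{5.6}$$

We next transfer this bound to $L_{p_\varepsilon}$ on $\{a=b\}$, a set whose sections may have empty interior. We have $e_{p_\varepsilon}\ge\gamma_\varepsilon$, with equality on $\{a=b\}$. The Snell envelopes $P$ of $-e_{p_\varepsilon}-kt$ and $\hat P$ of $-\gamma_\varepsilon-kt$ thus satisfy $P\le\hat P$. On $\{a=b,\ \hat R_\varepsilon=0\}$ we also have $\hat P=-e_{p_\varepsilon}-kt\le P$, so they coincide there. By Lemma 3.2, their drifts coincide a.e. on that set. Since $v_\varepsilon=0$ a.e. on $\{\hat R_\varepsilon>0\}$,

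$$L_{p_\varepsilon}(ds,k)\ge\mathbf 1_{\{a=b\}}v_\varepsilon(s)\,ds.\tag{5.7}$$

By (5.6) and (5.7), up to an error tending to $0$ in $L^1$, the contribution of $\{a=b\}$ to $A_{p_\varepsilon}(t,k)$ is at least

$$\sum_j\int_0^t\mathbf 1_{F_j\cap O_j\cap\{a=b\}}\,\big[\mathbf 1_{\{\alpha^j<\beta^j\}}(J^j_k)'\big](s/\varepsilon)\,ds .$$

By periodic averaging, this converges for every $\omega$ to

$$\sum_jg_{\alpha^j,\beta^j}(k)\int_0^t\mathbf 1_{F_j\cap O_j\cap\{a=b\}}\,ds .$$

By the argument for (5.3), the contribution of $\{a<b\}$ has lower limit at least $k\int_0^t\mathbf 1_{\{a<b\}}ds$ along a.s. convergent subsequences. With (5.4), the first term of $\mathfrak d_{p_\varepsilon}$ therefore has upper limit at most $\eta T+\eta\bar k$. The second term is treated in the same way, because $\mathbf 1_{\{\alpha^j>\beta^j\}}(J_k^j)'$ has mean $k-g_{\alpha^j,\beta^j}(k)$. This proves (5.5).

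**Step 4: Conclusion.** Enumerate $D$. At stage $n$, take $\bar k=n$ and $\eta=n^{-2}$. For small $\varepsilon$, (5.5) gives

$$\mathfrak d_{p_\varepsilon}(t,k)<3(T+n)/n^2$$

at those of the first $n$ points of $D$ that have $k\le n$.

Uniformly in $\omega$, the processes $\alpha_\varepsilon,\beta_\varepsilon$ are $O(\varepsilon)$ and their Lipschitz constants are $O(1)$. We can therefore also make their Hölder norms of exponent $1-1/n$ smaller than $1/n$. Fix such an $\varepsilon$.

By upper semicontinuity, these strict inequalities persist if we mollify the profiles slightly and add a small constant $c$ to the first cost. The sets $\{a+\alpha_\varepsilon+c=b+\beta_\varepsilon\}$ are disjoint for distinct $c$, so all but countably many are null. For a suitable $c$ we obtain a tie-free pair $p_n$, and Step 2 applies. ∎

## 6. Markovian costs: proof of Theorem 2.3

**Step 1: Markov structure of the test processes.** Take the subsequence and the rule $h$ constructed in Step 2 of Section 4. Fix a rational $k\ge0$ and omit it from the notation. Let $\mathcal F^u$ be the completion of $\sigma(X_s:s\ge u)$.

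Let $P_n$ be the Snell envelope of $-e_n-kt$. Then $P_n(u)$ is a.s. a function of $X_u$. Indeed, backward induction and the Markov property prove this when stopping is restricted to a finite grid containing $u$. These restricted values converge in $L^2$ as the mesh tends to $0$, because $e_n\in\mathcal S^2$.

For a partition $(r_i)$ of $[u,v]$, the sum

$$\sum_i\mathbb E[P_n(r_i)-P_n(r_{i+1})\mid\mathcal F_{r_i}]$$

is thus $\mathcal F^u$-measurable. Its squared $L^2$ distance from $L_n(v)-L_n(u)$ is at most $\mathbb E\sum_i(L_n(r_{i+1})-L_n(r_i))^2$, which tends to $0$ with the mesh. Hence the increments of $L_n$ after time $u$ are $\mathcal F^u$-measurable. The same then holds for $A_n$ and for the weak limit $A$.

**Step 2: Strong convergence.** Fix $t\in T\mathbb Q\cap(0,T]$ and an integer $N$. Put $t_j=jt/N$ and $t_{-1}=0$. For $0\le j<N$, define

$$\Delta^n_j=\big(A_n(t_{j+1})-A_n(t_j)\big)\wedge\frac{kt}N,\qquad U^n_j=\mathbb E[\Delta^n_j\mid\mathcal F_{t_{j-1}}].$$

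Since $dA_n\le dL_n$ and $L_n(s)\to ks$, the truncation error tends to $0$ in $L^2$. The variables $\Delta^n_j-U^n_j$ are orthogonal when their indices differ by at least $2$. Therefore

$$\limsup_n\mathbb E\Big|A_n(t)-\sum_jU^n_j\Big|^2\le\frac{3k^2t^2}N.\tag{6.1}$$

We show that each $U^n_j$ converges in $L^2$. For $j\le1$ it is a number, which converges by the weak convergence of $A_n$.

Let $j\ge2$, and let $\mu$ be the law of $X_{t_j}$. By Step 1, $\mathbb E[\Delta^n_j|\mathcal F_{t_j}]=\varphi_n(X_{t_j})$ for uniformly bounded functions $\varphi_n$. They converge weakly in $L^2(\mu)$, hence weakly-$*$ in $L^\infty(\mu)$. By (C), there is a density $q$, independent of $n$, such that

$$U^n_j=\int q(X_{t_{j-1}},y)\,\varphi_n(y)\,\mu(dy).$$

So $U^n_j$ converges a.s. and boundedly.

As $N$ is arbitrary, (6.1) shows that $A_n(t)$ is Cauchy in $L^2$. By Lemma 4.1, $h$ is generated strongly.

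**Step 3: The rule is Markovian.** For almost every $u$, $h(u,k)$ is a.s. the right derivative of $A(\cdot,k)$ at $u$. It is then measurable with respect to both $\mathcal F_u$ and $\mathcal F^u$. By the Markov property, $h(u,k)=\mathbb E[h(u,k)|X_u]$.

Hence $h(\cdot,k)$ agrees a.e. with its conditional expectation given $(t,X_t)$ under $T^{-1}dt\otimes d\mathbb P$. Choose Borel versions $\bar h(t,x,k)$ for rational $k$. On the Borel null set where the conditions of Definition 2.1 fail, replace them by $k\mathbf 1_{\{a<b\}}$. Extending by continuity in $k$ proves (i).

**Step 4: The converse.** If $h$ is Markovian, the sets in Step 3 of Section 5 can be taken of the form $F_j=\{(t,X_t)\in\tilde F_j\}$, for a Borel partition $(\tilde F_j)$.

By inner regularity, choose compact subsets of the $\tilde F_j$ that carry all but $\eta$ of the measure $\mathbb P(X_t\in dx)\,dt$. Choose smooth functions $\phi_j(t,x)\in[0,1]$ with disjoint compact supports, equal to $1$ near these subsets. Then $\chi_j=\phi_j(t,X_t)$ are Itô processes satisfying (5.4).

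The remainder of Section 5 applies with the uniform norm in place of the Hölder norms. After mollification of the profiles, the perturbations are smooth functions of $(t,x)$. This proves (ii). ∎
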